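# Sparse recovery with semicontinuous variables and cardinality constraint from $K+1$ measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering every $K$-sparse vector of $\mathbb R^n$ takes $2K$ linear measurements. We show that this number is halved when the variables are semicontinuous, that is, when each nonzero entry lies in an interval $[a,b]$ with $a>0$. For fixed $K$ and each fixed number $p$ of measurements, we determine the order of the logarithm of the best condition number. It is infinite for $p<K$. It has order $n\log(b/a)$ for $p=K$, order $\log n\,\log(b/a)$ for $K<p<2K$, and order $\log n$ for $p\ge 2K$. Thus a single extra measurement turns exponential ill-conditioning into polynomial conditioning. The matrix with $K+1$ rows is an explicit deformation of a Vandermonde matrix on a Cantor set. A tree splitting algorithm recovers every signal from it in time polynomial in $K$, $\log n$ and the length of the data.

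## 1. Introduction

The subject of this paper is the problem

$$
\text{(CS)}\qquad
\begin{aligned}
\min\ \ &\tfrac12\|Ax-d\|^2\\
\text{s.t.}\ \ &\|x\|_0\le K,\\
&x_i\in\{0\}\cup[a,b],\quad i=1,\dots,n,
\end{aligned}
$$

where $A\in\mathbb R^{p\times n}$, $1\le K<n$ and $0<a<b$. We write $Y$ for the feasible set and put $r=b/a$. The signed version $Y^\pm$ consists of the vectors $x$ with $(|x_1|,\dots,|x_n|)\in Y$.

Bai, Liang and Yang [2] proposed the SSAL method for minimization over $Y$. Their convergence proof needs $a>0$, so they treat compressed sensing by inserting the threshold $a=10^{-5}$. For them the threshold is a technical device. We ask what it does to the problem itself. *How many rows must $A$ have for $Ax$ to determine every $x\in Y$, and how sensitive to noise must the recovery be?*

Without a threshold, $2K$ rows are necessary, and Prony's method attains this number; see Foucart and Rauhut [5, Section 2.2]. Nonnegativity and an upper bound do not lower it (Remark 3.4). About $K$ rows suffice if one asks only for a fixed signal [5] or for almost every signal, as in Wu and Verdú [10] and Alberti et al. [1]. Those results allow exceptional signals.

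Fukshansky, Needell and Sudakov [7] recover all sparse *integer* vectors from fewer than $2K$ rows, using the discreteness of the amplitudes. For continuous amplitudes of bounded dynamic range, Mazumdar and Pal [9] and Bansal et al. [3] study support recovery from one-bit measurements, where at least of order $K\log(n/K)$ rows are needed. We know of no earlier result that recovers all of $Y$, for a prescribed ratio $r$, from fewer than $2K$ rows.

Define

$$
\gamma(A)=\inf_{x\ne x'\in Y}\frac{\|A(x-x')\|}{\|x-x'\|},\qquad
\kappa(A)=\frac{\max_j\|A_j\|}{\gamma(A)},\qquad
\kappa_p=\inf_{A\in\mathbb R^{p\times n}}\kappa(A),
$$

with $\kappa(A)=\infty$ if $\gamma(A)=0$. Define $\kappa^\pm(A)\ge\kappa(A)$ and $\kappa_p^\pm$ in the same way from $Y^\pm$.

**Theorem 1.1.** *Fix $K$ and $p$. If $p<K$, then $\kappa_p=\infty$. Otherwise, for all $r\ge2$ and $n\ge n_0(K,p)$,*

$$
\log\kappa_p\asymp
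\begin{cases}
n\log r,& p=K,\\
\log n\,\log r,& K<p<2K,\\
\log n,& p\ge 2K,
\end{cases}
$$

*with constants depending only on $K$ and $p$. The same holds for $\kappa_p^\pm$.*

The main step is the construction for $p=K+1$. It works for all $K$, $n$ and $r>1$, and it comes with a polynomial-time recovery algorithm (Theorem 4.3). We also show that $K+\delta n$ rows allow a condition number independent of $n$ and $K$ (Theorem 5.2).

Section 2 describes two settings in which $\kappa$ appears. Section 3 proves the lower bounds. Section 4 presents the matrix with $K+1$ rows, the algorithm and its analysis. Section 5 gives the remaining constructions and completes the proof of Theorem 1.1. Section 6 concludes.

### 1.1. Notation

The Euclidean and spectral norms are denoted by $\|\cdot\|$. The $j$th column of $A$ is $A_j$, and $e_j$ is the $j$th unit vector. We write $z=z_+-z_-$ for the decomposition into positive and negative parts.

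A *word* is a finite binary string, and $\emptyset$ is the empty word. A word $\sigma$ is *below* $u$ if $u$ is a prefix of $\sigma$, equality being allowed. A set of words is *prefix-free* if no member is below another. The length of the longest common prefix of $\sigma$ and $\tau$ is $\operatorname{lcp}(\sigma,\tau)$. For a vector $z$ indexed by the words of a fixed length, $z(u)$ is the sum of the entries below $u$.

On the exterior algebra of $\mathbb R^m$, $\|\cdot\|_1$ is the sum of the absolute values of the coefficients, so $\|\alpha\wedge\beta\|_1\le\|\alpha\|_1\|\beta\|_1$. Matrices act on wedge products factor by factor. We put $e_{[k]}=e_1\wedge\dots\wedge e_k$ and $e_{[0]}=1$. The *leading coefficient* of a $k$-vector is its coefficient at $e_{[k]}$.

## 2. Examples of applications

### 2.1. Compressed sensing problem

Suppose that $\max_j\|A_j\|=1$ and $d=Ax+w$ with $x\in Y$. A global minimizer $\hat x$ of (CS) satisfies $\|A(\hat x-x)\|\le2\|w\|$, and hence

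$$\|\hat x-x\|\le 2\kappa(A)\|w\|.$$

For $p<2K$ the matrix has to be designed. Indeed, the $p\times2K$ matrices with a kernel vector in $(a,b)^K\times(-b,-a)^K$ form a set with nonempty interior. So, for fixed $K$ and $r$, a matrix with i.i.d. Gaussian entries fails to be injective on $Y$ with probability tending to one as $n\to\infty$.

### 2.2. Multiple access problem

Each of $n$ users has a signature $A_j$ of length $p$, and at most $K$ users transmit at once. Imperfect power control keeps their gains in $[a,b]$. The receiver must find the active users and their gains. Theorem 3.1 shows that signatures of length $K$ must have exponentially different powers. The signatures of length $K+1$ in Section 4 have powers within a ratio independent of $n$.

## 3. The necessary conditions

**Theorem 3.1.** *Let $A\in\mathbb R^{p\times n}$ satisfy $\gamma(A)>0$.*

1. *Any $K$ columns are linearly independent. In particular, $p\ge K$.*
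2. *$\kappa(A)\ge(n^{1/p}-1)/\sqrt2$.*
3. *If $p=K$ and $N=2K\lceil 2/(r-1)\rceil^{K-1}$, then*
$$\kappa(A)\ge\frac{\max_j\|A_j\|}{\min_j\|A_j\|}\ge\frac{r^{\,n/N-1}}{K}.$$

*Proof.* (1) A small kernel vector supported on $K$ indices could be added to the point of $Y$ that equals $(a+b)/2$ on those indices.

(2) Normalize $\max_j\|A_j\|=1$. Comparing $ae_i$ with $ae_j$ gives $\|A_i-A_j\|\ge\sqrt2\,\gamma(A)$. The open balls of radius $\gamma(A)/\sqrt2$ about the columns are therefore disjoint. Comparing volumes gives $n\le(1+\sqrt2\,\kappa(A))^p$.

(3) The first inequality follows by comparing $ae_j$ with $0$. Choose columns $j_1,\dots,j_K$ whose determinant has maximal absolute value. Let $c_j$ be the coordinate vector of $A_j$ in this basis. By Cramer's rule, $\lambda_j=\|c_j\|_\infty\in(0,1]$. Cover the boundary of $[-1,1]^K$ by $N$ cells, each contained in a facet and of $\ell_\infty$-diameter at most $r-1$.

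Suppose that $j\ne j'$, that $c_j/\lambda_j$ and $c_{j'}/\lambda_{j'}$ lie in one cell, and that $1\le\lambda_j/\lambda_{j'}\le r$. Let $i$ be the coordinate that is constant on the facet containing this cell. Then

$$y=ac_j-a(\lambda_j/\lambda_{j'})c_{j'}$$

satisfies $y_i=0$ and $\|y\|_\infty\le b-a$. Neither $j$ nor $j'$ is a $j_l$ with $l\ne i$, since $c_j$ and $c_{j'}$ have nonzero $i$th coordinates. Therefore

$$
x=ae_j+\sum_{l\ne i}\bigl(a+(y_-)_l\bigr)e_{j_l},\qquad
x'=a\frac{\lambda_j}{\lambda_{j'}}e_{j'}+\sum_{l\ne i}\bigl(a+(y_+)_l\bigr)e_{j_l}
$$

are distinct points of $Y$ with $Ax=Ax'$. This is impossible.

Thus the numbers $\lambda_j$ belonging to one cell differ pairwise by factors greater than $r$. Some cell receives at least $n/N$ indices, so some $\lambda_j\le r^{1-n/N}$. Finally, $\|A_j\|\le K\lambda_j\max_l\|A_l\|$. ∎

The next theorem shows that below $2K$ rows the exponent of $n$ must grow like $\log r$.

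**Theorem 3.2.** *Let $K\ge2$, $q=2K-1$, $p\le q\le n$ and $s=\lfloor\log(n/q)/\log(Kq)\rfloor$. Then*

$$\kappa_p\ge\frac{r^{\,s/q^2}}{8\sqrt{2K}\,n^{q}}.$$

We use a classical linear form of the van Kampen–Flores theorem (see [8]), and include its short proof.

**Lemma 3.3.** *If all maximal minors of a $(2K-1)\times(2K+1)$ matrix are nonzero, then its kernel contains a vector with $K$ positive entries, $K$ negative entries and one zero.*

*Proof.* The kernel is a plane, and each of its nonzero vectors has at most one zero entry. Take a kernel vector $z$ without zero entries and rotate it to $-z$ in this plane. The number of positive entries goes from some $t$ to $2K+1-t$ in steps of one. At some moment it passes between $K$ and $K+1$, which gives the required vector. ∎

**Proof of Theorem 3.2.** Let $\gamma=\gamma(A)>0$ and $\max_j\|A_j\|=1$, so that $\gamma\le1$. After adding zero rows we may assume $p=q$. Put

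$$\delta=\frac{\gamma}{2\sqrt{2K}},\qquad \zeta=\frac{\delta}{2qn^{q-1}}.$$

Move the columns one after another, each by at most $\delta$, so that each is at distance at least $\zeta$ from the span of any $q-1$ or fewer earlier columns. This is possible because at most $n^{q-1}$ slabs of half-width $\zeta$ must be avoided. Each slab occupies at most a fraction $q\zeta/\delta$ of a ball of radius $\delta$.

The new matrix $A'$ is still injective on $Y$, since $\|(A'-A)z\|\le\gamma\|z\|/2$ for $2K$-sparse $z$. Its $q\times q$ minors have absolute values in $[\zeta^q,2^q]$. For a set $U$ of at least $q$ columns of $A'$, let $V(U)$ be the largest such absolute value within $U$.

Put $\eta=r^{-1/q}$. We claim that every $U$ with $|U|\ge Kq^2$ has a subset $U'$ with

$$|U'|\ge |U|/(Kq),\qquad V(U')\le q^q\eta\,V(U).\tag{3.1}$$

Change coordinates so that a basis attaining $V(U)$ becomes the standard basis. All entries and maximal minors of $U$ then have absolute value at most $1$. Select columns of $U$ greedily, each at distance at least $\eta$ from the span of any $q-1$ or fewer of those already selected.

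Suppose that $q+2$ columns are selected. Their maximal minors have absolute values in $[1/r,1]$. By Cramer's rule, the kernel vector $z$ of Lemma 3.3 can be scaled so that its nonzero entries have absolute values in $[a,b]$. Then $z_+,z_-\in Y$ and $A'z_+=A'z_-$, a contradiction.

So the selection stops with at most $q+1$ columns. Every column of $U$ is then within $\eta$ of one of at most $\binom{q+1}{q-1}=Kq$ hyperplanes through the origin. Let $U'$ be the largest of these classes. Write any $q$ of its columns in an orthonormal basis containing the normal of the hyperplane. One row has norm at most $\sqrt q\,\eta$, and the others have norm at most $q$. Hadamard's inequality gives (3.1).

Starting from all columns, we can apply (3.1) $s$ times. This gives $\zeta^q\le2^q(q^q\eta)^s$. Since $q^s\le n/q$, we obtain $\zeta\le 2(n/q)r^{-s/q^2}$. That is, $\gamma\le8\sqrt{2K}\,n^q r^{-s/q^2}$. ∎

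**Remark 3.4.** Let $n>2K$ and $p<2K$. By Lemma 3.3 and passage to a limit, every $p\times n$ matrix has a nonzero kernel vector with at most $K$ positive and at most $K$ negative entries. Hence the model with $a=0$, called (NCSB) in [2], requires $2K$ rows.

## 4. Tree splitting algorithm

Throughout this section we put

$$m=K+1,\quad L=\lceil\log_2 n\rceil,\quad B=\lceil24m^2r\rceil,\quad h=B^{5m^5},\quad \varepsilon=h^{-5},\quad \nu=\varepsilon^{KL}.$$

The columns will be indexed by the words of length $L$. If $n<2^L$, signals are padded with zeros.

Suppose that the support is known to lie in $k\le K$ disjoint subtrees. A determinant on $k+1$ rows annihilates one chosen column from each subtree. Applied to $Ax$, it gives a sum with one contribution per subtree. If one contribution has a much larger coefficient than all the others, we can read it and refine that subtree.

For a Vandermonde matrix on a self-similar Cantor set, symmetrically placed subtrees have comparable coefficients, and the reading fails. We deform the matrix so that all such ties are broken at once, using parameters that do not depend on $n$.

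### 4.1. Weights on binary trees

Let $F(k)=(k-1)^3$. For $i,j\ge1$ define

$$
\chi(i,j)=\begin{cases}-1,& i=j+1,\\ 1,& i\ne j+1\text{ and }\min(i,j)\text{ is even},\\ 0,&\text{otherwise},\end{cases}
\qquad \varphi(i,j)=\chi(i,j)\bigl(F(i)+F(j)\bigr).
$$

Put $\varphi(i,j)=0$ if $i\le0$ or $j\le0$. For a finite prefix-free set $\mathcal U$, let $N(w)$ be the number of its members below $w$, and define

$$\Phi(\mathcal U)=\sum_w\varphi\bigl(N(w0),N(w1)\bigr).$$

Only the branching nodes of the tree of $\mathcal U$ contribute. Hence $|\Phi(\mathcal U)|\le m^4$ if $|\mathcal U|\le m$. For $u\in\mathcal U$, let $\mathcal U^u$ be obtained by replacing $u$ with $u0$ and $u1$.

**Theorem 4.1.** *The integers $g(\mathcal U,u)=\Phi(\mathcal U^u)-\Phi(\mathcal U)$, $u\in\mathcal U$, are pairwise distinct and have absolute value at most $F(|\mathcal U|)$.*

*Proof.* We first show that, for $i,j\ge1$,

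$$|\varphi(i+1,j)-\varphi(i,j+1)|>F(i)+F(j),\tag{4.1}$$

$$|\varphi(i+1,j)-\varphi(i,j)|,\ \ |\varphi(j,i+1)-\varphi(j,i)|\ \le\ F(i+j)-F(i).\tag{4.2}$$

In (4.1), at most one of the two values of $\chi$ is $-1$. If neither is, then $i\ne j$ and the two minima differ by one. So the two values of $\chi$ are always distinct. Both multiply numbers greater than $F(i)+F(j)$, which proves (4.1).

For either difference in (4.2) there are three cases.

- *The two values of $\chi$ agree.* The difference is at most $F(i+1)-F(i)$.
- *They are $0$ and $1$.* Then $i<j$, and the difference is at most $F(i+1)+F(j)$. It remains to note that $i^3+(j-1)^3+(i-1)^3\le(i+j-1)^3$.
- *One of them is $-1$.* Then $j\in\{i-1,i,i+1,i+2\}$, and the difference is at most $F(i+1)+F(i)+2F(j)$.

In the third case it suffices that $i^3+2(i-1)^3+2(j-1)^3\le(i+j-1)^3$. For the four values of $j$ this reads

$$
\begin{aligned}
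i^3+2(i-1)^3+2(i-2)^3&\le8(i-1)^3, & i^3+4(i-1)^3&\le(2i-1)^3,\\
3i^3+2(i-1)^3&\le8i^3, & 5i^3+12i&\le(2i+1)^3.
\end{aligned}
$$

The last three hold for $i\ge1$. The first holds for $i\ge3$, because then $i^3\le4(i-1)^3$. In the remaining case $(i,j)=(2,1)$ we have $|\varphi(3,1)-\varphi(2,1)|=1\le7$. This proves (4.2).

Now use induction on $|\mathcal U|$. For a single word, $g=\varphi(1,1)=0$. Otherwise split $\mathcal U$ at its first branching node into $\mathcal U_0$ and $\mathcal U_1$, of sizes $i,j\ge1$. Then

$$
g(\mathcal U,u)=\begin{cases}\varphi(i+1,j)-\varphi(i,j)+g(\mathcal U_0,u),&u\in\mathcal U_0,\\ \varphi(i,j+1)-\varphi(i,j)+g(\mathcal U_1,u),&u\in\mathcal U_1.\end{cases}
$$

The bound follows from (4.2). Values within one part are distinct by induction, and values from different parts are distinct by (4.1). ∎

### 4.2. The measurement matrix

We next realize the weights as minors. The construction is the standard parametrization of triangular matrices by their initial minors; see Fomin and Zelevinsky [6].

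**Theorem 4.2.** *There is a rational lower triangular $m\times m$ matrix $T$ with unit diagonal and the following properties.*

1. *For $i,j\ge0$ with $i+j\le m$, the leading coefficient of $e_{[i]}\wedge Te_{[j]}$ is $B^{\varphi(i,j)}$.*
2. *$\|T\alpha\|_1\le h\|\alpha\|_1$ for every $k$-vector $\alpha$.*

*Proof.* For $1\le l\le s\le m$ put

$$\psi(l,s)=\varphi(s-l,l)-\varphi(s-l,l-1)-\varphi(s-l+1,l-1)+\varphi(s-l+1,l-2).$$

Then $|\psi|\le4m^3$. Let $R(i,j)=\{(l,s):l\ge1,\ i+l\le s\le i+j\}$. For $j\ge1$, this set consists of $(j,i+j)$ together with $R(i,j-1)\cup R(i+1,j-1)$. The last two sets intersect in $R(i+1,j-2)$. By induction on $j$, the sum of $\psi$ over $R(i,j)$ is $\varphi(i,j)$.

For $l\le s,c\le m$ define, by descending recursion on $l$,

$$T^{(l)}_{s,l}=B^{\psi(l,s)},\qquad T^{(l)}_{s,c}=B^{\psi(l,s)}\sum_{t=l+1}^{s}T^{(l+1)}_{t,c}\quad(c>l),$$

and set $T=T^{(1)}$. Thus

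$$T_{s,c}=\sum_{s=s_1\ge\dots\ge s_c\ge c}\ \prod_{l=1}^cB^{\psi(l,s_l)}.$$

This matrix is lower triangular. Each column sum is at most $2^mB^{4m^4}\le B^{5m^4}$, which gives (2).

Consider the minor of $T^{(l)}$ on rows $i+l,\dots,i+j$ and columns $l,\dots,j$. Take the factor $B^{\psi(l,s)}$ out of each row $s$. Then subtract from each row its predecessor, starting at the bottom. Expansion along the first column leaves the minor of $T^{(l+1)}$ on rows $i+l+1,\dots,i+j$ and columns $l+1,\dots,j$.

Hence the minor of $T$ on rows $i+1,\dots,i+j$ and columns $1,\dots,j$ is $\prod_{R(i,j)}B^{\psi}=B^{\varphi(i,j)}$. This is (1). The case $i=0$ shows that the diagonal entries are $1$. ∎

Let $D=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{m-1})$ and define

$$v_\emptyset=e_1,\qquad v_{0\sigma}=Dv_\sigma,\qquad v_{1\sigma}=TDv_\sigma.\tag{4.3}$$

The matrix $A$ has the columns $v_\sigma$ with $|\sigma|=L$. Its first row consists of ones. If $\varphi$ were zero, $T$ would be the Pascal matrix and $A$ would be the Vandermonde matrix with nodes $\sum_l\sigma_l\varepsilon^{l-1}$.

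Let $P$ be a set of $k\le K$ words of length $L$. Form the matrix with columns $v_\sigma$, $\sigma\in P$, in lexicographic order, followed by $w\in\mathbb R^m$. Denote the determinant of its first $k+1$ rows by $\ell_P(w)$.

For a word $u$, let $u^-=u0\cdots0$ and, if $|u|<L$, let $u^+=u10\cdots0$. Both are padded to length $L$. Let $\mathcal U$ be a prefix-free set of at most $K$ words of length at most $L$, with at least one word shorter than $L$. Put $P=\{u^-:u\in\mathcal U\}$. The *pivot* of $\mathcal U$ is the member $u$ with $|u|<L$ that maximizes $|\ell_P(v_{u^+})|$.

> **Algorithm 1 (tree splitting).**
>
> **Input:** $d\in\mathbb R^{K+1}$. **Output:** $\hat x$.
>
> 1. If $d_1<a/2$, return $0$. Otherwise set $\mathcal U=\{\emptyset\}$ and $\mu_\emptyset=d_1$.
> 2. While some member of $\mathcal U$ is shorter than $L$:
>    - Find the pivot $u$ and compute $t=\ell_P(d)/\ell_P(v_{u^+})$.
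>    - If $t<a/2$, replace $u$ by $u0$ and set $\mu_{u0}=\mu_u$.
>    - Else, if $\mu_u-t<a/2$, replace $u$ by $u1$ and set $\mu_{u1}=\mu_u$.
>    - Else replace $u$ by $u0$ and $u1$, and set $\mu_{u0}=\mu_u-t$, $\mu_{u1}=t$.
> 3. Return the vector supported on $\mathcal U$ with entries $\hat x_\sigma=\ell_{\mathcal U\setminus\{\sigma\}}(d)/\ell_{\mathcal U\setminus\{\sigma\}}(v_\sigma)$.

### 4.3. Recovery analysis

**Theorem 4.3.** *Let $A$ be the matrix with $K+1$ rows defined by (4.3).*

1. *Let $x\in Y$ and $d=Ax+w$ with $\|w\|_1\le\nu a/(8m)$. Algorithm 1 finds the support of $x$ in at most $KL$ iterations, and $\|\hat x-x\|_\infty\le\|w\|_1/\nu$. It reads only the first $\|x\|_0+1$ entries of $d$.*
2. *$\kappa^\pm(A)\le B^{25m^6L}=n^{O(K^6\log(2Kr))}$.*
3. *The entries of $A$ are rationals of $O(m^6L\log B)$ bits. For rational data, the running time is polynomial in $K$, $\log n$ and the bit lengths of $a$, $b$ and $d$.*

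The proof rests on two lemmas. The first evaluates the minors of $A$ with an error that does not grow with $L$.

For a set $S$ of at most $m$ words of a common length, let $\omega_S=\bigwedge_{\sigma\in S}v_\sigma$, taken in lexicographic order. Let $\Delta(S)$ be its leading coefficient. Put

$$E(S)=\sum_{\{\sigma,\tau\}\subseteq S,\ \sigma\ne\tau}\operatorname{lcp}(\sigma,\tau),\qquad W(S)=\varepsilon^{E(S)}B^{\Phi(S)}.$$

**Lemma 4.4.** *We have $|\Delta(S)/W(S)-1|\le1/B$ and $\|\omega_S\|_1\le4h^2\Delta(S)$. Moreover, for words of length $L$ with $|P|\le K$ and $\sigma\notin P$,*

$$|\ell_P(w)|\le\nu^{-1}\,|\ell_P(v_\sigma)|\,\|w\|_1\qquad\text{for all }w\in\mathbb R^m.\tag{4.4}$$

*Proof.* We prove $\Delta(S)>0$ and the norm bound by induction on the common length. Both are clear if $S$ is empty or the length is zero. Otherwise write $S=0S_0\cup1S_1$ with $|S_0|=i$ and $|S_1|=j$.

The matrix $D$ multiplies $e_{[i]}$ by $\varepsilon^{\binom i2}$, and every other basic $i$-vector by a higher power of $\varepsilon$. The same holds for $j$. By induction,

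$$\omega_S=\varepsilon^{\binom i2+\binom j2}\Delta(S_0)\Delta(S_1)\,\alpha,\qquad \alpha=(e_{[i]}+\xi)\wedge T(e_{[j]}+\xi').$$

Here $\xi$ and $\xi'$ have zero leading coefficients and norms at most $4h^2\varepsilon=4h^{-3}$. By Theorem 4.2,

$$\|\alpha-e_{[i]}\wedge Te_{[j]}\|_1\le12h^{-2}.$$

Since $B^{\varphi(i,j)}\ge1/h$, the leading coefficient of $\alpha$ is $B^{\varphi(i,j)}(1+\theta)$ with $|\theta|\le12/h$. It is at least $1/(2h)$, while $\|\alpha\|_1\le2h$. This closes the induction. It also shows that

$$\frac{\Delta(S)}{W(S)}=(1+\theta)\,\frac{\Delta(S_0)}{W(S_0)}\,\frac{\Delta(S_1)}{W(S_1)}.$$

If $j=0$, then $\theta=0$. The same is true if $i=0$, because a lower triangular matrix with unit diagonal preserves leading coefficients. So errors arise only at branching nodes, of which there are fewer than $m$. Therefore $|\Delta(S)/W(S)-1|\le24m/h\le1/B$.

Finally, $\ell_P(w)$ is the leading coefficient of $\omega_P\wedge w$, so $|\ell_P(w)|\le4h^2\Delta(P)\|w\|_1$. Also

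$$|\ell_P(v_\sigma)|=\Delta(P\cup\{\sigma\})\ge\tfrac12B^{-2m^4}\varepsilon^{K(L-1)}\Delta(P).$$

Since $8h^2B^{2m^4}\le\varepsilon^{-1}$, inequality (4.4) follows. ∎

**Lemma 4.5.** *Let $u$ be the pivot of $\mathcal U$. If every word in the support of $z$ is below a member of $\mathcal U$, then*

$$\left|\frac{\ell_P(Az)}{\ell_P(v_{u^+})}-z(u1)\right|\le\frac{3\|z\|_1}{B}.$$

*Proof.* For $y\in\mathcal U$ with $|y|<L$, put $W_y=W(P\cup\{y^+\})$. Let $\sigma\ne y^-$ be a word of length $L$ below $y$. Then

$$\Phi(P\cup\{\sigma\})=\Phi(\mathcal U^y),\qquad E(P\cup\{\sigma\})=E(P)+\sum_{y'\in\mathcal U\setminus\{y\}}\operatorname{lcp}(y,y')+\operatorname{lcp}(\sigma,y^-).$$

The last term equals $|y|$ if $\sigma$ is below $y1$, and is larger if $\sigma$ is below $y0$. So $W(P\cup\{\sigma\})$ equals $W_y$ in the first case and is at most $\varepsilon W_y$ in the second.

In the lexicographic order of $P\cup\{\sigma\}$, the word $\sigma$ immediately follows $y^-$. Hence $\ell_P(v_\sigma)=\pm\Delta(P\cup\{\sigma\})$, with a sign depending only on $y$.

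Each $W_y$ is an integer power of $B$. Its exponent is congruent to $\Phi(\mathcal U)+g(\mathcal U,y)$ modulo $25m^5$. By Theorem 4.1 these residues are distinct. Thus the $W_y$ differ pairwise by factors of at least $B$, and by Lemma 4.4 the pivot has the largest one.

Lemma 4.4 now shows that $\ell_P(v_\sigma)/\ell_P(v_{u^+})$ is within $3/B$ of $1$ for $\sigma$ below $u1$. It is within $3/B$ of $0$ for every other $\sigma$ below a member of $\mathcal U$, and it vanishes for $\sigma\in P$. Multiply by $z_\sigma$ and sum. ∎

**Proof of Theorem 4.3.** (1) Put $\eta=a/(4m)$. Since $|d_1-x(\emptyset)|\le\eta$, Step 1 decides correctly whether $x=0$. For $x\ne0$ we show that the loop preserves three properties:

- every word in the support of $x$ is below a member of $\mathcal U$;
- every member of $\mathcal U$ has such a word below it, so that $|\mathcal U|\le\|x\|_0$;
- $|\mu_u-x(u)|\le|\mathcal U|\eta$ for every $u\in\mathcal U$.

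They hold initially. By Lemma 4.5 and (4.4),

$$|t-x(u1)|\le\frac{3Kb}{B}+\frac{a}{8m}\le\eta,\qquad |\mu_u-t-x(u0)|\le(|\mathcal U|+1)\eta\le\frac a4.$$

Each of $x(u0)$ and $x(u1)$ is either zero or at least $a$. So both tests are answered correctly, and the three properties persist.

Every iteration removes a different proper prefix of a word in the support. There are therefore at most $KL$ iterations, and at the end $\mathcal U$ is the support. In Step 3,

$$\hat x_\sigma-x_\sigma=\ell_{\mathcal U\setminus\{\sigma\}}(w)/\ell_{\mathcal U\setminus\{\sigma\}}(v_\sigma),$$

so (4.4) gives the error bound. All determinants involve only the first $\|x\|_0+1$ rows.

(2) Let $x,x'\in Y^\pm$ and $z=x-x'$, and let $S$ be the union of the two supports. If $|S|\le K$, then (4.4) with $P=S\setminus\{\sigma\}$ gives $|z_\sigma|\le\|Az\|_1/\nu$. Hence $\|Az\|\ge\nu\|z\|/m$.

Suppose that $|S|>K$, and put $\eta'=3\|z\|_1/B+\|Az\|_1/\nu$. Start with $\mathcal U=\{\emptyset\}$. Repeatedly replace the pivot by those of its two children that have a member of $S$ below them. Stop when $|\mathcal U|=K+1$, which must happen because $|S|>K$.

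Initially $|z(\emptyset)|=|(Az)_1|\le\eta'$. At each step Lemma 4.5 and (4.4) give $|z(u1)|\le\eta'$ for the pivot $u$. The value of $z(\cdot)$ is unchanged when only one child is kept. By induction, $|z(u)|\le|\mathcal U|\eta'$ for all $u\in\mathcal U$.

Together $x$ and $x'$ have at most $2K$ nonzero entries. One of the final $K+1$ words $u$ therefore has exactly one of these entries below it. For this word,

$$a\le|z(u)|\le m\eta'\le\frac a4+\frac{m\|Az\|_1}{\nu},$$

where we used $\|z\|_1\le2Kb$. Since $\|z\|\le2\sqrt K\,b$, it follows that $\|Az\|\ge3\nu\|z\|/(8m^2r)$.

In both cases $\|Az\|\ge\nu\|z\|/B$. By Lemma 4.4 the columns have norms in $[1,4h^2]$. Therefore $\kappa^\pm(A)\le4h^2B/\nu\le\varepsilon^{-mL}=B^{25m^6L}$.

(3) The recursion in Theorem 4.2 computes $T$ in polynomial time. The entries of $T$ and $D$ have a common denominator $B^{O(m^6)}$ and numerators bounded by $B^{O(m^6)}$. This gives the stated bit length. The algorithm evaluates $O(K^2L)$ determinants of order at most $m$, and generates each required column from (4.3). ∎

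## 5. Further constructions

The two constructions below use geometrically decreasing column norms. This is the familiar power shaping of successive cancellation; see Fletcher, Rangan and Goyal [4]. Mazumdar and Pal [9] also use geometric weights to exploit a bounded dynamic range.

### 5.1. Exactly $K$ measurements

**Theorem 5.1.** *Let $\theta=1/(5Kr)$ and $A_j=\theta^j(1,j,\dots,j^{K-1})^T$. Then $\kappa^\pm(A)\le(n+1)^{2K}(5Kr)^n$.*

*Proof.* Let $z=x-x'$ with $x,x'\in Y^\pm$. For $R\subseteq\{1,\dots,n\}$ with $|R|<K$, put $\pi(t)=\prod_{i\in R}(t-i)$. Bounding the coefficients of $\pi$ gives

$$\Bigl|\sum_t z_t\theta^t\pi(t)\Bigr|\le(n+1)^{K-1}\|Az\|.\tag{5.1}$$

If $x$ and $x'$ have the same support $S$, take $R=S\setminus\{j\}$ for $j\in S$. The left side of (5.1) is at least $\theta^n|z_j|$.

Otherwise let $j$ be the least index lying in exactly one support, and let $R$ be the set of common indices less than $j$. The terms with $t<j$ vanish. For $t\ge j$ we have

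$$\frac{\pi(t+1)}{\pi(t)}\le\prod_{l=1}^{K-1}\Bigl(1+\frac1l\Bigr)=K.$$

So the left side of (5.1) is at least $\theta^j\pi(j)\bigl(a-2b/(5r-1)\bigr)\ge\theta^na/2$.

In both cases $\|Az\|\ge\theta^n\|z\|/\bigl(4\sqrt K\,r(n+1)^{K-1}\bigr)$. The columns have norm at most $\theta\sqrt K\,n^{K-1}$, and the result follows. ∎

**Proof of Theorem 1.1.** Since $\kappa_p\le\kappa_p^\pm$, it suffices to bound $\kappa_p$ from below and $\kappa^\pm_p$ from above. Adding zero rows changes neither condition number.

The cases $p\le K$ follow from Theorems 3.1 and 5.1, since $N\le K2^K$ for $r\ge2$.

For $K<p<2K$, the upper bound is Theorem 4.3. For large $n$, Theorem 3.2 gives $\log\kappa_p\ge c_1\log n\log r-c_2\log n$, and Theorem 3.1(2) gives $\log n\le c_3\log\kappa_p$. The positive constants depend only on $K$. Hence $(1+c_2c_3)\log\kappa_p\ge c_1\log n\log r$.

For $p\ge2K$, the lower bound is Theorem 3.1(2). For the upper bound take the Vandermonde matrix with $2K$ rows and nodes $j/n$. A Lagrange polynomial on at most $2K$ of these nodes has coefficients of $\ell_1$-norm at most $(2n)^{2K-1}$. Thus $\kappa^\pm_p\le2K(2n)^{2K-1}$. ∎

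### 5.2. Sparsity proportional to the dimension

When $K$ is a fixed fraction of $n$, almost the whole saving is compatible with a bounded condition number.

**Theorem 5.2.** *For $0<\delta<1$ and $r>1$ there is a constant $C(\delta,r)$ with the following property. For all $n\ge6/\delta$ and $K<n$, some matrix $A$ with at most $K+\delta n$ rows has $\kappa^\pm(A)\le C(\delta,r)$.*

*Proof.* Put $s=\lfloor\delta n/3\rfloor\ge\delta n/6$, $k=K+2s$ and $p=K+3s$. If $p\ge n$, take the identity matrix.

Otherwise let $G\in\mathbb R^{p\times n}$ have independent $\mathcal N(0,1/p)$ entries. We use two standard bounds: $\mathbb E\|G\|\le1+\sqrt{n/p}$ (see [5, Chapter 9]), and the Chernoff bound $\Pr(\|Gz\|\le t)\le(\sqrt e\,t)^p$ for a unit vector $z$. By the first, $\|G\|\le M:=2(1+\sqrt{2/\delta})$ with probability at least $1/2$.

For $0<c<1$, the $k$-sparse unit vectors have a $(c/M)$-net of size at most $2^n(3M/c)^k$. The probability that $\|Gz\|\le2c$ at some point of the net is at most

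$$2^n(3M/c)^k(4c)^p\le(24M)^nc^{\delta n/6}.$$

This is less than $1/2$ for a suitable $c=c(\delta)$. So we can fix $G$ with $\|G\|\le M$ and $\|Gz\|\ge c\|z\|$ for all $k$-sparse $z$.

Divide the indices into $J\le6/\delta+1$ consecutive blocks of size at most $s$. Put $\rho=2r\sqrt{6/\delta}$ and $\theta=c/(2M\rho)$. Let $A=G\Lambda$, where the diagonal matrix $\Lambda$ equals $\theta^t$ on block $t$.

Let $z=x-x'$ with $x,x'\in Y^\pm$, and let $Z$ be the symmetric difference of the supports. Outside $Z$, the vector $z$ has at most $K$ nonzero entries. If $|Z|<s$, then $z$ is $k$-sparse and $\|Az\|\ge c\theta^J\|z\|$.

Otherwise let $t$ be the first index such that blocks $1,\dots,t$ contain at least $s$ elements of $Z$. They contain fewer than $2s$ of them. The restriction of $\Lambda z$ to these blocks is therefore $k$-sparse. Since $\|z\|\le2b\sqrt n$, its norm is at least $\theta^ta\sqrt s\ge\theta^t\|z\|/\rho$. The rest of $\Lambda z$ has norm at most $\theta^{t+1}\|z\|$. Hence

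$$\|Az\|\ge\theta^t\Bigl(\frac c\rho-M\theta\Bigr)\|z\|\ge\frac{c\,\theta^J}{2\rho}\|z\|.$$

All columns of $A$ have norm at most $M$, which completes the proof. ∎

## 6. Conclusion

Any positive threshold $a$ lowers the number of measurements needed for uniform recovery in (CS) from $2K$ to $K$. For fixed $K$ and $r$, the condition number is necessarily exponential in $n$ with $K$ measurements. With $K+1$ it can be polynomial, and every signal can be recovered in polynomial time.

The dependence on $K$ is not settled. The exponent in Theorem 4.3 is far above the lower bounds of Section 3, and the matrix is not suited to floating-point computation. The efficient algorithm is proved only for nonnegative signals and for the matrix (4.3). For signed signals, and in Theorem 5.2, we prove stable identifiability only.
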